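# Achieving LP-Consistency with Extended Formulations: Exact Exponents for Almost All 0–1 Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** A formulation of a set of 0–1 points is LP-consistent when its linear relaxation rejects every partial assignment that has no feasible completion. A convex hull description has this property, and it has been suggested that LP-consistency is the cheaper goal. We compare the two when continuous auxiliary variables are allowed, coefficients are unrestricted, and size is the number of inequalities. We show that every nonempty subset of $\{0,1\}^n$ has a formulation of size $O(2^{n/3})$ that avoids backtracking for a prescribed variable order. For almost all sets this is optimal up to a constant factor, even if no consistency is required. It closes a gap between the exponents $1/3$ and $1/2$ left by Hrubeš and Talebanfard. For almost all sets, and up to factors polynomial in $n$, full LP-consistency takes $2^{n/3}$ inequalities while the convex hull takes $2^{n/2}$, which matches the counting bound of Rothvoß. The saving requires very high precision, and for the same sets we determine the tradeoff between size and tolerance. Without auxiliary variables, the worst-case number of cutting planes needed for LP-consistency is $3^{n-o(n)}$.

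**Keywords** Consistency · Extended formulations · Convex hull · Cutting planes · Integer programming

## 1 Introduction

An integer programming model of a set $S\subseteq\{0,1\}^n$ can be held to several standards. At the least, the 0–1 points of its linear programming (LP) relaxation must be exactly those of $S$. At best, the relaxation is the convex hull of $S$. Between these lies *LP-consistency*, introduced by Davarnia and Hooker [7]. It requires the relaxation to become infeasible whenever variables are fixed in a way that cannot be completed to a point of $S$. A branching search on such a model finds a feasible point without backtracking.

Davarnia, Rajabalizadeh and Hooker [8] design cutting planes for this purpose and suggest that LP-consistency may cost less than the convex hull. For special sets it clearly does. The edge formulation of the stable set problem is LP-consistent, whereas the convex hull can require superpolynomially many inequalities, even with auxiliary variables [10]. Such examples do not tell us what consistency costs when a problem has no helpful structure.

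We answer this question in the usual model of extended formulations, where auxiliary variables are continuous and size is the number of inequalities. The main results are the following.

1. *Every* nonempty $S$ has a formulation of size at most $96\cdot2^{n/3}$ that is backtrack-free for a prescribed variable order. Almost all sets need more than $\frac12 2^{n/3}$ inequalities in any formulation.
2. For *almost all* $S$, full LP-consistency can be achieved with size $O(n\log^2n\cdot 2^{n/3})$, and the convex hull with size $O(n^42^{n/2})$. Both exponents are optimal.
3. Suppose that the relaxation must stay at distance $\varepsilon\in(0,1]$ from every inconsistent partial assignment. For almost all $S$ the optimal size is then, up to factors polynomial in $n$,
$$M(\varepsilon)=\max\Big\{2^{n/3},\ \sqrt{2^n/(n+\log(1/\varepsilon))}\Big\}.\tag{1.1}$$

For a typical set, then, LP-consistency costs only a polynomial factor more than a correct model, and exponentially less than an ideal one. The constructions behind the exponent $1/3$ use coefficients with about $2^{n/3}$ bits and are not meant for computation. By (1.1), the exponential advantage disappears when $\log(1/\varepsilon)$ is polynomial in $n$.

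Sections 2 and 3 review earlier work and fix notation. Section 4 gives the basic construction and applies it to sequential consistency. Section 5 treats full LP-consistency and the convex hull. Section 6 proves the lower bounds, assembles the main theorem, and determines the worst-case exponent when only cutting planes in the original variables are allowed.

## 2 Related Work

In the original variables, $2^{n-1}$ inequalities beyond the variable bounds suffice to define any 0–1 set, and are sometimes necessary [14]. The convex hull can have $n^{\Omega(n)}$ facets [3]. With auxiliary variables, Rothvoß [19] shows by counting that the convex hull of almost every set needs $2^{n/2}/\mathrm{poly}(n)$ inequalities. We are not aware of an earlier matching upper bound for these sets. Square-root bounds are known for random polytopes of fixed dimension [15], and those proofs, like ours, use a coloring to isolate the points near a facet.

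The closest work is that of Hrubeš and Talebanfard [13], who study polytopes whose 0–1 points form a prescribed set. They prove an upper bound of $O(2^{n/2})$ and a worst-case lower bound of $2^{(1-o(1))n/3}$ on extension complexity. We show that the answer is $\Theta(2^{n/3})$. Our two counting arguments are adaptations of those in [13] and [19].

The size of consistent encodings has been studied in constraint programming through monotone circuits [6]. The corresponding model for LP relaxations is the monotone linear program of Oliveira and Pudlák [18]. Hrubeš [12] relates separation by linear programs to nonnegative rank with a vanishing tolerance. Sets that miss no large face of the cube, which we use in Section 5.1, are studied in [5, 9] under the name of bounded notch.

Our construction draws on three known ideas. The first is the division of a truth table into blocks, as in Lupanov's circuits [16]. The second is the storage of many bits in one coefficient, as in the bit extraction method for neural networks [4]. Bit extraction is a nonconvex operation, so it is not directly available in an LP. We obtain it from the third idea, that all vertices of a Klee–Minty cube can appear in a planar projection [11].

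## 3 Definitions and Background

Throughout, $N=\{1,\dots,n\}$, the set $S\subseteq\{0,1\}^n$ is nonempty, and logarithms are to base 2. A property holds for *almost all* sets if the fraction of subsets of $\{0,1\}^n$ that have it tends to 1.

### 3.1 Formulations and consistency

**Definition 3.1** A *formulation* of $S$ is a system of linear equations and inequalities, in $x\in\mathbb R^n$ and continuous auxiliary variables, whose projection $P$ onto $x$ satisfies $P\subseteq[0,1]^n$ and $P\cap\{0,1\}^n=S$. Its *size* is its number of inequalities.

A 0–1 partial assignment $x_I=v_I$, with $I\subseteq N$, is *inconsistent* if no point of $S$ satisfies it. The $\ell_1$ distance from $x\in[0,1]^n$ to the corresponding face of the cube is the affine function
$$d(x,v_I)=\sum_{j\in I:\,v_j=0}x_j+\sum_{j\in I:\,v_j=1}(1-x_j).$$
If $x=\sum_a p_a a$ is a convex combination of 0–1 points, then
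$$\sum_{a:\ a_I\ne v_I}p_a\le d(x,v_I).\tag{3.1}$$

**Definition 3.2** A formulation is *LP-consistent* if no point of $P$ satisfies an inconsistent partial assignment. It is *sequentially LP-consistent* if this holds for the index sets $I=\{1,\dots,k\}$, $k\in N$.

The second property is equivalent to sequential LP $k$-consistency for all $k$, in the terminology of [7, 8].

**Definition 3.3** For $\varepsilon\in(0,1]$, a formulation has *margin* $\varepsilon$ if $d(x,v_I)\ge\varepsilon$ for all $x\in P$ and all inconsistent $v_I$. It has *point margin* $\varepsilon$ if this holds for $I=N$.

A formulation is LP-consistent exactly when it has a positive margin, and a convex hull formulation has margin 1. The sizes in Table 3.1 therefore satisfy $\mathrm{fs}\le \mathrm{lc}\le \mathrm{lc}_\varepsilon\le\mathrm{xc}$.

Table 3.1: Size measures

| Symbol | Minimum size of |
|---|---|
| $\mathrm{fs}(S)$ | a formulation of $S$ |
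| $\mathrm{lc}(S)$ | an LP-consistent formulation |
| $\mathrm{lc}_\varepsilon(S)$ | a formulation with margin $\varepsilon$ |
| $\mathrm{xc}(S)$ | a formulation with $P=\mathrm{conv}(S)$ |

### 3.2 Three standard facts

**(F1)** Suppose polytopes $P_1,\dots,P_k$ are projections of systems with $r_1,\dots,r_k$ inequalities. Their intersection is the projection of a system with $\sum_i r_i$ inequalities. The convex hull of their union is the projection of one with at most $\sum_i(r_i+1)$ inequalities [2].

**(F2)** A *threshold set* has the form $\{x\in\{0,1\}^n: cx<\delta\}$. For $n\ge2$ there are at most $2^{n^2}$ threshold sets [17].

**(F3)** A list of $p$ polynomials of degree at most $D$ in $m\le p$ real variables realizes at most $(8eDp/m)^m$ sign vectors in $\{-,0,+\}^p$ [21, 1].

## 4 Sequential LP-Consistency for Every Set

A system with $r$ inequalities in $O(r)$ variables has $O(r^2)$ coefficients. In this section we show that it can hold $\Omega(r^3)$ arbitrary bits and retrieve any one of them.

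### 4.1 Storing a bit string in two numbers

Fix $L\ge1$. For $z\in\mathbb R^L$, put $z_{L+1}=0$ and define
$$\lambda_k(z)=z_k-\tfrac13z_{k+1},\qquad \mu_k(z)=1-z_k-\tfrac13z_{k+1},\qquad k=1,\dots,L.$$
Let $K_L$ be the Klee–Minty cube given by the $2L$ inequalities $\lambda_k\ge0$, $\mu_k\ge0$. Downward induction on $k$ gives $K_L\subseteq[0,1]^L$, so that $\lambda_k+\mu_k\ge\frac13$ on $K_L$.

For $w\in\{0,1\}^L$, define $z(w)$ by setting $\lambda_k=0$ when $w_k=0$ and $\mu_k=0$ when $w_k=1$. The same induction shows that $z(w)\in K_L$. We store $w$ as the values at $z(w)$ of the two linear functions
$$\theta(z)=z_1,\qquad \eta(z)=2\sum_{k=1}^L9^{-k}z_{k+1}.$$

**Proposition 4.1** *Let $w\in\{0,1\}^L$ and $z^*=z(w)$.*

*(i) Both $\theta(z^*)$ and $\eta(z^*)$ lie in $[0,1]$, and $\lambda_k(z^*)\ge\frac13$ whenever $w_k=1$.*

*(ii) Let $z\in K_L$ and $\delta=|\theta(z)-\theta(z^*)|+|\eta(z)-\eta(z^*)|$. Then $\lambda_k(z)\le4\cdot9^L\delta$ whenever $w_k=0$.*

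*Proof* Part (i) follows from $z^*\in[0,1]^L$ and $\lambda_k+\mu_k\ge\frac13$. For (ii), let $g(y)=y(1-y)$. Expanding the product gives
$$\lambda_k\mu_k=g(z_k)-\tfrac19g(z_{k+1})-\tfrac29z_{k+1}.$$
Multiplying by $9^{1-k}$ and summing over $k$, we obtain the identity
$$g(\theta(z))-\eta(z)=\sum_{k=1}^L9^{1-k}\lambda_k(z)\mu_k(z).\tag{4.1}$$
Both sides vanish at $z^*$. Since $|g'|\le1$ on $[0,1]$, the left side is at most $\delta$ at $z$. The terms on the right are nonnegative, so $\lambda_k\mu_k\le9^{k-1}\delta$ at $z$. The larger factor is at least $\frac16$, and hence $\min\{\lambda_k,\mu_k\}\le6\cdot9^{k-1}\delta$.

By the definition of $\lambda_k$ and $\mu_k$,
$$z_{k+1}=3\min\{z_k,1-z_k\}-3\min\{\lambda_k(z),\mu_k(z)\}.$$
The same equation holds for $z^*$ with last term zero. The errors $e_k=|z_k-z_k^*|$ therefore satisfy $e_1\le\delta$ and $e_{k+1}\le3e_k+2\cdot9^k\delta$. By induction, $e_k\le9^k\delta$. If $w_k=0$, then $\lambda_k(z^*)=0$, and so $\lambda_k(z)\le e_k+\frac13e_{k+1}\le4\cdot9^k\delta$. □

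*Example 4.1* Let $L=3$ and $w=(0,1,1)$. Then $z(w)=(\frac29,\frac23,1)$, and the stored pair is $(\theta,\eta)=(\frac29,\frac{14}{81})$. Conversely, if $z\in K_3$ has $z_1=\frac29$, then $z_2\le\frac23$ and $z_3\le1$. Thus $\eta=\frac29z_2+\frac2{81}z_3$ reaches $\frac{14}{81}$ only at $z(w)$. The two numbers determine all three bits through linear constraints alone.

### 4.2 A formulation in three blocks

We split the variables into three blocks. The first two select a stored pair, and the third selects a position in the string that the pair encodes.

**Proposition 4.2** *Let $n=n_1+n_2+n_3$ with nonnegative integers $n_i$, and let $L=2^{n_3}$. Every nonempty $S\subseteq\{0,1\}^n$ has a formulation of size $5\cdot2^{n_1}+2^{n_2}+4L$ with point margin $9^{-L}/25$.*

*Proof* Write 0–1 points as $(\alpha,\beta,\gamma)$ according to the blocks, and identify the values of $\gamma$ with $1,\dots,L$. For each pair $(\alpha,\beta)$, let $w^{\alpha\beta}\in\{0,1\}^L$ have a 1 in position $\gamma$ exactly when $(\alpha,\beta,\gamma)\in S$. Let $\theta_{\alpha\beta}$ and $\eta_{\alpha\beta}$ be the values of $\theta$ and $\eta$ at $z(w^{\alpha\beta})$.

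The auxiliary variables are $z\in K_L$ and three probability vectors $p,q,u$. They are subject to
$$x=\Big(\sum_\alpha p_\alpha\alpha,\ \sum_\beta q_\beta\beta,\ \sum_\gamma u_\gamma\gamma\Big),\tag{4.2a}$$
$$\Big|\theta(z)-\sum_\beta\theta_{\alpha\beta}q_\beta\Big|\le1-p_\alpha,\qquad \Big|\eta(z)-\sum_\beta\eta_{\alpha\beta}q_\beta\Big|\le1-p_\alpha,\quad\text{all }\alpha,\tag{4.2b}$$
$$u_\gamma\le3\lambda_\gamma(z),\quad\text{all }\gamma.\tag{4.2c}$$
There are $2^{n_1}+2^{n_2}+L$ nonnegativity constraints, $2L$ inequalities for $K_L$, $4\cdot2^{n_1}$ in (4.2b), and $L$ in (4.2c). By (4.2a), the projection lies in $[0,1]^n$.

Suppose $(\alpha,\beta,\gamma)\in S$. Take $p_\alpha=q_\beta=u_\gamma=1$ and $z=z(w^{\alpha\beta})$. The constraints (4.2b) for $\alpha$ hold with both sides zero. All other constraints hold by Proposition 4.1(i).

Now suppose $v=(\alpha,\beta,\gamma)\notin S$. Take any feasible solution and put $d=d(x,v)$. Applying (3.1) to each block gives
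$$(1-p_\alpha)+(1-q_\beta)+(1-u_\gamma)\le d.$$
The stored numbers lie in $[0,1]$, so (4.2b) yields
$$|\theta(z)-\theta_{\alpha\beta}|\le(1-p_\alpha)+(1-q_\beta)\le d,$$
and likewise for $\eta$. Since $w^{\alpha\beta}_\gamma=0$, Proposition 4.1(ii) and (4.2c) imply
$$1-d\le u_\gamma\le 3\lambda_\gamma(z)\le24\cdot9^Ld.$$
Hence $d\ge9^{-L}/25$. In particular, $v$ is not in the projection. □

### 4.3 Search without backtracking

**Theorem 4.1** *Every nonempty $S\subseteq\{0,1\}^n$ has a sequentially LP-consistent formulation of size at most $96\cdot2^{n/3}$.*

*Proof* Let $S_k$ be the projection of $S$ onto the first $k$ coordinates. For each $k\in N$, impose on $(x_1,\dots,x_k)$ the formulation of $S_k$ from Proposition 4.2, with blocks of size at most $\lceil k/3\rceil$. Every point of $S$ is feasible, and every inconsistent assignment to the first $k$ variables is rejected by the $k$th system. The size is at most
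$$\sum_{k=1}^n10\cdot2^{\lceil k/3\rceil}\le60\cdot2^{\lceil n/3\rceil}\le96\cdot2^{n/3}.\qquad\square$$

The order may also depend on the branches taken. A *branching rule* assigns to each string $v\in\{0,1\}^{k-1}$ of earlier branch values, $k\in N$, an index $j(v)$ not yet used on that path.

**Corollary 4.1** *For every nonempty $S$ and every prescribed branching rule, some formulation of size $O(n2^{n/3})$ is infeasible at every node whose partial assignment is inconsistent.*

*Proof* Each $s\in\{0,1\}^n$ determines a string $y(s)\in\{0,1\}^n$ of branch values. Introduce continuous variables $y$ with $(x,y)\in[0,1]^{2n}$, and impose on $y$ the formulation of $\{y(s):s\in S\}$ from Theorem 4.1. Require $y_1=x_{j(\emptyset)}$.

For $k\ge2$, let $P_{kj}$ be the polytope that Theorem 4.1 gives for $\{v\in\{0,1\}^{k-1}:j(v)=j\}$, when this set is nonempty. Require $(x,y)$ to lie in the convex hull of the union over $j$ of the sets
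$$\{(x,y)\in[0,1]^{2n}:\ (y_1,\dots,y_{k-1})\in P_{kj},\ y_k=x_j\}.$$
The size is $O(n2^{n/3})$ by (F1), and $(s,y(s))$ is feasible for each $s\in S$.

Consider a feasible solution at the node with branch values $v_1,\dots,v_m$. Then $y_1=v_1$. Suppose $y_i=v_i$ for all $i<k$, where $k\le m$. These values are 0 or 1, so only the term $j=j(v_1,\dots,v_{k-1})$ can have positive weight in the $k$th union. Hence $y_k=x_j=v_k$. By induction $y$ begins with $v_1,\dots,v_m$, so this string is a prefix of $y(s)$ for some $s\in S$. The node is therefore consistent. The case $m=n$ shows that the system is a formulation of $S$. □

## 5 Full LP-Consistency and the Convex Hull

### 5.1 All branching orders at once

When inconsistent partial assignments leave few variables free, any formulation can be made LP-consistent at modest cost. We take a disjunction over the values of a few parity checks, which isolate the points of a face as in [20].

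**Proposition 5.1** *Let $n\ge2$ and $1\le t\le n$. Suppose every inconsistent partial assignment leaves at most $t$ variables free. If $S$ has a formulation of size $r$ with point margin $\varepsilon$, then it has a formulation with margin $\varepsilon/(t+1)$ and size at most*
$$\lceil t\log n\rceil\,2^{t+1}\big(r+n2^{t+2}+1\big).$$

*Proof* Let $P$ be the projection of the given formulation. For a binary $(t+1)\times n$ matrix $H$ and $h\in\{0,1\}^{t+1}$, let
$$C_{H,h}=\mathrm{conv}\{a\in\{0,1\}^n: Ha\equiv h\pmod 2\}.$$
The points $a$ correspond to the paths in a layered network whose nodes record the partial sums of $Ha$ modulo 2. Unit flows in this network describe $C_{H,h}$ with at most $n2^{t+2}$ inequalities. Define
$$P_H=\mathrm{conv}\bigcup_h(P\cap C_{H,h}),$$
so that $S\subseteq P_H\subseteq P$.

Let $x_I=v_I$ be inconsistent, and suppose the columns of $H$ outside $I$ are linearly independent modulo 2. We claim that $d(x,v_I)\ge\varepsilon/(t+1)$ on $P_H$. As $d$ is affine, it suffices to consider $x\in P\cap C_{H,h}$ with $d=d(x,v_I)<1$.

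Write $x$ as a convex combination of 0–1 solutions of $Ha\equiv h$. By (3.1), those that agree with $v_I$ have total weight at least $1-d$. By independence there is only one such solution $a^*$, and $a^*\notin S$. Thus $|x_j-a_j^*|\le d$ for every $j\notin I$, and
$$\varepsilon\le d(x,a^*)\le(t+1)d.$$
This proves the claim.

Any $t$ given columns of a uniformly random $H$ are dependent with probability at most $(2^t-1)/2^{t+1}<\frac12$. There are at most $n^t$ sets of $t$ columns. Hence there are $\lceil t\log n\rceil$ matrices such that every set of at most $t$ columns is independent in one of them. Intersect the corresponding polytopes $P_H$ and apply (F1). □

### 5.2 The convex hull

Now split the variables into two blocks of sizes $n_1$ and $n_2$, and let $S_\alpha=\{\beta:(\alpha,\beta)\in S\}$. For $X\subseteq\{0,1\}^{n_1}$, let $R(X)$ be the set of points
$$x=\Big(\sum_{\alpha\in X}p_\alpha\alpha,\ \sum_\beta q_\beta\beta\Big),$$
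where $p$ and $q$ are probability vectors satisfying
$$p_\alpha\le\sum_{\beta\in S_\alpha}q_\beta,\quad\text{all }\alpha\in X.\tag{5.1}$$
This system has $2|X|+2^{n_2}$ inequalities, and $R(X)$ contains every point of $S$ whose first block lies in $X$.

Constraints of this kind underlie the upper bound in [13]. With $X=\{0,1\}^{n_1}$ they are LP-consistent. Indeed, (5.1) gives some $(\alpha,\beta)\in S$ with $p_\alpha,q_\beta>0$, and this point agrees with every 0–1 coordinate of $x$. Thus $\mathrm{lc}(S)=O(2^{n/2})$ for every $S$. Suitable smaller sets $X$ yield the convex hull itself.

**Proposition 5.2** *Let $n\ge2$, and let $\Delta$ be an integer with $1\le\Delta\le2^{n/2}$. Suppose each inequality valid for $S$ is violated by at most $\Delta$ points of $\{0,1\}^n$. Then $\mathrm{xc}(S)\le6n^2\Delta\,2^{n/2}$.*

*Proof* Take $n_2=\lfloor n/2-\log\Delta\rfloor$ and $n_1=n-n_2$. For a coloring $\chi$ of $\{0,1\}^{n_1}$ with $\Delta^2$ colors, let $R_\chi$ be the convex hull of the union of $R(X)$ over the color classes $X$. It contains $S$, and by (F1) it has a description of size at most
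$$2\cdot2^{n_1}+\Delta^2(2^{n_2}+1)\le6\Delta2^{n/2}.$$

Write a valid inequality for $S$ as $c_1(x^1)+c_2(x^2)\ge\delta$, where $c_1,c_2$ are affine functions of the two blocks and $\min_\beta c_2(\beta)=0$. Call $\alpha$ *critical* if $c_1(\alpha)<\delta$. The critical values are the first blocks of the violating 0–1 points, so there are at most $\Delta$ of them.

We claim that the inequality holds on $R(X)$ if $X$ contains at most one critical value. This is immediate if there is none. If $\alpha$ is the only one, then $c_2(\beta)\ge\delta-c_1(\alpha)>0$ for all $\beta\in S_\alpha$. By (5.1),
$$c_1(x^1)+c_2(x^2)\ \ge\ (1-p_\alpha)\delta+p_\alpha c_1(\alpha)+p_\alpha\big(\delta-c_1(\alpha)\big)=\delta.$$
Consequently the inequality holds on $R_\chi$ whenever $\chi$ gives distinct colors to its critical values.

A random coloring fails to do so with probability at most $\binom\Delta2/\Delta^2<\frac12$. By (F2), at most $2^{n^2}$ sets of critical values occur. Hence there are $n^2$ colorings such that every valid inequality holds on one of the polytopes $R_\chi$. The intersection of these polytopes is $\mathrm{conv}(S)$. □

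## 6 Optimality of the Bounds

### 6.1 Counting formulations

**Proposition 6.1** *The number of nonempty sets $S\subseteq\{0,1\}^n$ with $\mathrm{fs}(S)\le r$ is at most $2^{(r+n)(r+1)(2r+2n+6)}$.*

*Proof* Take a formulation with exactly $r$ inequalities, adding trivial ones if necessary. On the affine space defined by its equations, let $\sigma\in\mathbb R^r$ be the vector of slacks. Two points with equal slacks differ by a direction in the lineality space. Since $P$ is nonempty and bounded, they have the same $x$. Thus $x$ is an affine function of $\sigma$, and
$$P=\{x:\ E\sigma=f,\ G\sigma=x-c\ \text{ for some }\sigma\ge0\},$$
where $E$ is $r\times r$ and $G$ is $n\times r$. This description has $m=(r+n)(r+1)$ real parameters.

By Carathéodory's theorem and Cramer's rule, whether $v\in P$ is determined by the signs of the minors of
$$\begin{pmatrix}E&f\\G&v-c\end{pmatrix}.$$
Over all $v\in\{0,1\}^n$, there are at most $p=2^{2r+2n+1}$ such minors. Each is a polynomial of degree at most $r+1\le m$ in the parameters. By (F3), they realize at most $(32p)^m$ sign vectors, and the sign vector determines $S$. □

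A margin reduces the count. The next proof is the rounding argument of [19], applied to the inequalities $d(x,v)\ge\varepsilon$.

**Proposition 6.2** *Let $m=r+n+2$ and $\varepsilon\in(0,1]$. At most $(10m^3/\varepsilon)^{m^2}$ nonempty sets have a formulation of size at most $r$ with point margin $\varepsilon$.*

*Proof* Assume again that there are exactly $r$ inequalities. For each $s\in S$ choose a feasible solution with $x=s$. Let $\sigma(s)\in\mathbb R_+^{r+1}$ be its slack vector with a 1 appended. By the Farkas lemma, each $v\notin S$ has a vector $\pi_v\ge0$ such that
$$d(s,v)-\varepsilon=\pi_v\cdot\sigma(s),\quad\text{all }s\in S.$$
If a coordinate of $\sigma(s)$ vanishes for all $s$, set its multipliers to zero. Rescale every other coordinate to have maximum 1 over $S$. Then $\sigma(s)\in[0,1]^{r+1}$ and $\pi_v\in[0,n]^{r+1}$.

Define $a_v\in[-n,n]^m$ by
$$a_v\cdot(1,x,\sigma)=d(x,v)-\varepsilon-\pi_v\cdot\sigma.$$
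Among the vectors $a_v$, choose a basis $a^1,\dots,a^k$ of their span that has maximum volume. By Cramer's rule, each $a_v$ is a combination of these vectors with coefficients in $[-1,1]$. Obtain $\tilde a^i$ by rounding the entries of $a^i$ toward zero to multiples of $\rho=\varepsilon/(4m^2)$.

We claim that a 0–1 point $v$ belongs to $S$ exactly when some $\sigma\in[0,1]^{r+1}$ satisfies
$$|\tilde a^i\cdot(1,v,\sigma)|\le m\rho,\quad i=1,\dots,k.$$
If $v\in S$, take $\sigma=\sigma(v)$. If $v\notin S$ and such a $\sigma$ exists, then $|a^i\cdot(1,v,\sigma)|\le2m\rho$ for all $i$. It follows that $|a_v\cdot(1,v,\sigma)|\le2m^2\rho=\varepsilon/2$. This is impossible, because $a_v\cdot(1,v,\sigma)=-\varepsilon-\pi_v\cdot\sigma\le-\varepsilon$.

After padding with zero rows, $S$ is therefore determined by an $m\times m$ array. Each entry takes at most $2n/\rho+1\le10m^3/\varepsilon$ values. □

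### 6.2 The cost of consistency for almost all sets

**Theorem 6.1** *There is a constant $C$ such that, for all sufficiently large $n$, all but a fraction $2(3/4)^n$ of the sets $S\subseteq\{0,1\}^n$ satisfy the following.*

*(i) $\frac12\,2^{n/3}<\mathrm{fs}(S)\le\mathrm{lc}(S)\le Cn\log^2n\cdot2^{n/3}$.*

*(ii) $2^{n/2}/(C\sqrt n)\le\mathrm{xc}(S)\le Cn^4\,2^{n/2}$.*

*(iii) $M(\varepsilon)/C\le\mathrm{lc}_\varepsilon(S)\le Cn^5M(\varepsilon)$ for every $\varepsilon\in(0,1]$, where $M$ is given by (1.1).*

*Proof* Choose $S$ uniformly at random, and put $t=\lceil\log n\rceil$.

*Upper bounds.* The cube has $3^n$ faces, and each face of dimension greater than $t$ has at least $2n$ vertices. Thus $S$ meets all such faces except with probability at most $(3/4)^n$. By (F2), it meets every threshold set with more than $n^2+n$ points, except with probability at most $2^{-n}$. Assume that both events hold.

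Proposition 5.2 with $\Delta=n^2+n$ gives the upper bound in (ii). Proposition 4.2 with nearly equal blocks, followed by Proposition 5.1, gives the upper bound in (i).

For (iii), suppose first that $\log(1/\varepsilon)\le n$. Then $M(\varepsilon)\ge\sqrt{2^n/(2n)}$, and the convex hull formulation suffices. Otherwise, let $L$ be the largest power of 2 not exceeding $\min\{2^{n/3},\frac14\log(1/\varepsilon)\}$. Apply Proposition 4.2 with $n_3=\log L$ and the other variables split as evenly as possible. The size is
$$O\big(\sqrt{2^n/L}+L\big)=O(M(\varepsilon)).$$
Proposition 5.1 then gives size $O(n\log^2n\cdot M(\varepsilon))$ and margin
$$\frac{9^{-L}}{25(t+1)}\ \ge\ \frac{\varepsilon^{4/5}}{25(t+1)}\ \ge\ \varepsilon.$$
The last step holds for large $n$ because $\varepsilon<2^{-n}$.

*Lower bounds.* For $r=\lfloor\frac122^{n/3}\rfloor$, the exponent in Proposition 6.1 is $(\frac14+o(1))2^n$. The lower bound in (i) therefore fails with probability at most $2^{-2^{n-1}}$.

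For each integer $j$ with $0\le j\le2^{n/3}$, put $m_j=\lfloor\frac12\sqrt{2^n/(n+j)}\rfloor$. For large $n$,
$$m_j^2\log(10m_j^32^j)\le2m_j^2(n+j)\le2^{n-1}.$$
By Proposition 6.2, except with probability at most $(2^{n/3}+1)2^{-2^{n-1}}$, we have
$$\mathrm{lc}_{2^{-j}}(S)>m_j-n-2\quad\text{for all these }j.$$

Given $\varepsilon$, take $j=\lceil\log(1/\varepsilon)\rceil$. If $j\le2^{n/3}$, then $m_j=\Omega(2^{n/3})$, and the last inequality together with (i) gives the lower bound in (iii). If $j>2^{n/3}$, then $M(\varepsilon)=2^{n/3}$, and (i) suffices. The case $\varepsilon=1$ gives the lower bound in (ii).

The failure probabilities sum to at most $2(3/4)^n$ for large $n$. □

Theorems 4.1 and 6.1 show that the maximum of $\mathrm{fs}(S)$ over all nonempty $S$ is $\Theta(2^{n/3})$. The polytopes in [13] need not lie in the unit cube, but this changes the size by at most $2n$.

### 6.3 Cutting planes in the original variables

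Suppose now that auxiliary variables are not allowed. The variable bounds, together with the clausal inequalities $d(x,v_I)\ge1$ for all inconsistent $v_I$, achieve LP-consistency with at most $3^n+2n$ inequalities. For sequential LP-consistency, it is enough to use the shortest inconsistent prefixes. These define disjoint faces, so $2^n+2n$ inequalities suffice. The difference between the two bases cannot be removed.

**Proposition 6.3** *For every sufficiently large $n$, there is a nonempty $S\subseteq\{0,1\}^n$ for which every LP-consistent system of inequalities in $x$ alone has at least $3^n/n^{O(\log n)}$ members.*

*Proof* Let $k$ maximize the number $\binom nk2^{n-k}$ of $k$-dimensional faces of the cube. This number is at least $3^n/(n+1)$, and $k=n/3+O(1)$. Put each 0–1 point in $S$ independently with probability $2^{-k}$.

Each $k$-face misses $S$ with probability at least $\frac14$. Hence, with probability at least $\frac17$, at least one eighth of these faces miss $S$. By (F2), the probability that $S$ misses some threshold set with at least $n^22^k$ points is at most $2^{n^2}e^{-n^2}$. Fix a set $S$ that misses at least one eighth of the $k$-faces but no such threshold set. It is nonempty.

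In an LP-consistent system, the center of each missed face violates some inequality. Fix one inequality, and let $V$ be the set of 0–1 points that violate it, so that $|V|<n^22^k$. If the center of a $k$-face violates the inequality, then $V$ contains a vertex from each antipodal pair of the face. It therefore contains at least $2^{k-1}$ of the face's vertices.

Call two $k$-faces *close* if they share more than $2^k/n^3$ vertices. If $4n^2$ faces with violating centers were pairwise not close, inclusion–exclusion would give
$$|V|\ge4n^22^{k-1}-\binom{4n^2}2\frac{2^k}{n^3}\ge(2n^2-8n)2^k\ge n^22^k,$$
a contradiction. Thus every $k$-face with a violating center is close to one of fewer than $4n^2$ faces.

A face close to a given one is obtained from it by fixing fewer than $3\log n$ variables and freeing the same number. There are $n^{O(\log n)}$ ways to do this. Each inequality therefore cuts off at most $n^{O(\log n)}$ centers, and the bound follows. □

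## 7 Conclusion

For almost all 0–1 sets, we have determined the exponent of the smallest extended formulation at each standard of strength. It is $1/3$ for a correct formulation, $1/3$ for an LP-consistent one, and $1/2$ for the convex hull. For a prescribed branching rule, exponent $1/3$ suffices for every set. The exponential advantage of consistency on typical sets comes from the freedom to reject a partial assignment by an extremely small margin. At practical tolerances, such an advantage must come from the structure of the problem.

We have not determined the worst case for full LP-consistency with auxiliary variables. By Propositions 4.2 and 5.1, size $2^{n/3+o(n)}$ suffices whenever inconsistent partial assignments leave only $o(n)$ variables free. For arbitrary sets, the worst-case exponent lies between $1/3$ and $1/2$.
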